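# A Likelihood Ratio Approach to Finite-Sample Guarantees in Personalized Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Owen, Pixton and Simchi-Levi showed that a seller who fits a logit model to $n$ transactions recovers its parameters, and the optimal revenue from every customer, at rate $n^{-1/2}$ up to a logarithm. We give a simpler proof. It applies Markov's inequality once, to an integral of the square root of the likelihood ratio, and it treats deterministic and random designs together. It needs no bound on the gradient, no sample covariance estimate, no net and no union bound. The resulting theorem has explicit constants and drops the original sample size condition. The argument also extends to assortment optimization and to misspecified demand.

## 1 Introduction

A seller who records customer features along with past offers and purchases can fit a choice model and use it to tailor the next offer. She will want to know how much revenue she loses by acting on the fitted model instead of the true one. Chen et al. [2022] answer this question for logit models. Their main result is a high-probability bound on the error of the constrained maximum likelihood estimator (their Theorem 5.1), with the revenue bound that follows from it (their Theorem 5.4). We refer throughout to the preprint version of their paper, which treats pricing and assortments separately, and we keep its theorem numbers.

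Their proof controls the slope and the curvature of the empirical loss. The slope is bounded by Hoeffding inequalities and a union bound, once for each design. Under random design, the curvature requires a concentration theorem for sample covariance matrices [Vershynin, 2012], which in turn rests on a net and Bernstein's inequality.

In this paper we replace those steps by two observations. At any fixed parameter far from the truth, the square root of the likelihood ratio has exponentially small mean. Yet the likelihood ratio is bounded below on a copy of the parameter set shrunk toward the estimator, and that copy has only polynomially small volume. So the estimator is unlikely to be far from the truth. The paper makes two contributions.

1. *An Elementary Proof of the Main Theorem:* We prove the estimation and revenue bounds at full strength, using only Tonelli's theorem, Markov's inequality and calculus. For deterministic design alone, the original argument is of similar length. The saving is that random design now takes no further work, because the features enter only through an expectation.

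2. *The Same Proof in Other Settings:* Small changes cover two more cases.

   (a) Assortment optimization, where the factor $J^4$ in the revenue bound for $J$ products improves to $J^{3/2}$. We use the design conditions on which the original proof relies (see Remark 5.7).

   (b) Misspecified demand, where a smaller power replaces the square root.

## 2 Literature Review

Our proof joins two known devices, fractional powers of the likelihood ratio and shrunken parameter sets. We claim neither as new. What we offer is their combination into a direct proof of this theorem.

The mean of the square root of a likelihood ratio, known as the Hellinger affinity, is a classical tool for rates of convergence [Ibragimov and Has'minskii, 1981, Wong and Shen, 1995]. Walker and Hjort [2001] integrate this square root over distant parameters to prove consistency of a modified posterior, and Zhang [2006] gives general inequalities of that type. Brinda and Klusowski [2017] sum it over a grid to study discretized estimators. Their Lemma II.9, for exponential families, is the analogue of our Lemma 5.2. To reach the exact maximum likelihood estimator, this literature usually adds a covering or chaining argument. In assortment optimization, Dong et al. [2023] combine Hellinger bounds with empirical process theory.

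Shrinking a convex set toward an optimizer is the method of Blum and Kalai [1999] for universal portfolios and of Hazan et al. [2007] for online optimization. The closest work to ours is Lee et al. [2024], who shrink toward the constrained maximum likelihood estimator of a generalized linear model. Our Lemma 5.3 is their construction. They average the likelihood ratio itself, which has mean one, and obtain confidence sets described by the empirical loss or the empirical Hessian. To turn these into a Euclidean error bound under random design, one must still bound a random matrix from below. Taking the square root removes that step.

For independent and identically distributed data, parameter bounds can also be derived from excess risk bounds for exp-concave losses. Mehta [2017] proves such a bound with a net and the central condition of van Erven et al. [2015], and Puchkin and Zhivotovskiy [2023] remove its logarithm. The use of a small power in Section 6 comes from this line of work. Chardon et al. [2024] obtain much sharper bounds for logistic regression under stronger conditions on the design, through a detailed study of empirical gradients and Hessians.

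Sections 3 and 4 recall the model and the algorithm. Section 5 contains the main argument, and Section 6 treats misspecification. The appendices give the supporting proofs.

## 3 A General Model

The setting is that of Chen et al. [2022]. A seller sees customer features $z$, takes an action $a$ from a finite set $\mathcal A$, and observes an outcome $y$ with probability $\mathbb P_z(y;a,\theta^*)$. Her expected revenue under a parameter $\theta$ is written $f_z(a,\theta)$.

### 3.1 Customized Pricing Model

The actions are nonnegative prices $p^1,\dots,p^K$, the largest being $p_{\max}$. A price and a customer are encoded together as
$$x=(\mathbb I(p=p^2),\dots,\mathbb I(p=p^K),z)\in\mathbb R^d.$$
The outcome $y\in\{0,1\}$ indicates a purchase. With $\sigma(u)=1/(1+e^{-u})$,
$$\mathbb P_z(y;p,\theta)=\sigma\big((2y-1)\langle x,\theta\rangle\big),\qquad f_z(p,\theta)=p\,\sigma(\langle x,\theta\rangle).\tag{1}$$

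### 3.2 Personalized Assortment Optimization Model

The actions are sets $S\subseteq\{1,\dots,J\}$, and product $j$ earns $r_j\in[0,r_{\max}]$. Here $z\in\mathbb R^d$ and $\theta=(\theta_1,\dots,\theta_J)\in\mathbb R^{dJ}$. Product $j$ has utility $u_j=\langle z,\theta_j\rangle$, and buying nothing has utility $u_0=0$. For $y\in S\cup\{0\}$,
$$\mathbb P_z(y;S,\theta)=\frac{e^{u_y}}{1+\sum_{j\in S}e^{u_j}},\qquad f_z(S,\theta)=\sum_{j\in S}r_j\,\mathbb P_z(j;S,\theta).\tag{2}$$

## 4 Algorithm

The seller has records $(z_i,a_i,y_i)$, $i=1,\dots,n$, and knows a radius $R>0$ such that $\theta^*$ lies in $\Theta=\{\theta:\|\theta\|_1\le R\}$.

**Algorithm 1** (Personalized Revenue Maximization, Chen et al. [2022]).

1. Choose $\widehat\theta$ to minimize $\ell_n(\theta)=-\frac1n\sum_i\log\mathbb P_{z_i}(y_i;a_i,\theta)$ over $\Theta$.
2. For a new customer $z$, take an action $\widehat a$ that maximizes $f_z(a,\widehat\theta)$.

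The benchmark is an oracle action $a^*$ that maximizes $f_z(a,\theta^*)$.

## 5 Theory: Well-specified Model Setting

### 5.1 Notation and Preliminaries

We take $n\ge2$, since the original probability guarantees are vacuous for $n=1$. Let $\mu$ be the uniform probability measure on $\Theta$. The likelihood ratio is
$$L(\theta)=\prod_{i=1}^n\frac{\mathbb P_{z_i}(y_i;a_i,\theta)}{\mathbb P_{z_i}(y_i;a_i,\theta^*)}.$$
All we use about the estimator is that $\widehat\theta\in\Theta$ and $L(\widehat\theta)\ge1$. With $B$ the feature bound assumed below, put
$$M=RB,\qquad \kappa=\frac{(1+e^M)^2}{e^M},\qquad \epsilon=\sqrt{\frac{d\log n}{n}}.$$
Since $\kappa=2+2\cosh M\ge4+M^2$ and $2\log n\ge1$, we have
$$\kappa\ge 4M,\qquad \kappa\, d\log n\ge(d+1)\log n+M,\qquad \frac{2M}{n}\le\frac{\kappa\epsilon}{2}.\tag{3}$$
The second inequality uses $\kappa\ge2+2M$, and the third uses $\epsilon\ge1/n$.

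### 5.2 Theoretical Results for Customized Pricing

The assumptions are the original ones.

**Assumption 1.** *Given $x_1,\dots,x_n$, the outcomes are independent and follow (1) with parameter $\theta^*$. Every feature vector satisfies $\|x\|_\infty\le B$.*

**Assumption 2** (Deterministic Design). *The $x_i$ are fixed, and $\lambda_{\min}(\frac1n\sum_ix_ix_i^T)\ge\rho/2>0$.*

**Assumption 3** (Random Design). *The $x_i$ are independent copies of a vector $x$ with $\lambda_{\min}(\mathbb E\,xx^T)>\rho>0$ and with sub-Gaussian norm*
$$\psi=\sup_{\|w\|_2\le1}\ \sup_{k\ge1}\ k^{-1/2}\big(\mathbb E|\langle x,w\rangle|^k\big)^{1/k}.$$

Set $b=B$ under Assumption 2 and $b=\psi$ under Assumption 3. In both designs the pairs $(x_i,y_i)$ are independent, and we define the nonrandom matrix and norm
$$\Sigma=\frac1n\sum_{i=1}^n\mathbb E\,x_ix_i^T,\qquad\|w\|_\Sigma^2=w^T\Sigma w.$$
Any diagonal entry of $\Sigma$ shows that $\rho/2\le B^2$ in the first design and that $\rho\le2\psi^2$ in the second (take $k=2$). Thus $\rho\le2b^2$ in both, and
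$$\|w\|_2\le\sqrt{2/\rho}\;\|w\|_\Sigma\le\frac{2b}{\rho}\,\|w\|_\Sigma.\tag{4}$$

#### 5.2.1 Estimation Error Bound

**Theorem 5.1** (Parameter Convergence Rate). *Suppose Assumption 1 holds, along with Assumption 2 or 3. Then with probability at least $1-1/n$,*
$$\|\widehat\theta-\theta^*\|_2\le7\,\frac b\rho\,\frac{(1+e^{RB})^2}{e^{RB}}\sqrt{\frac{d\log n}{n}}.$$

This implies both parts of the original theorem, which has an unspecified constant in place of $7$ and $\log(nd)$ in place of $\log n$. For random design, the original also requires $n\ge4C(\psi)d\log n/\min(\rho,1)^2$ and allows an extra failure probability of $2n^{-d}$.

The proof rests on the two observations from the introduction. Each is proved in a few lines in Appendix A.

**Lemma 5.2** (Affinity Bound). *For each fixed $\theta\in\Theta$,*
$$\mathbb E\sqrt{L(\theta)}\le\exp\Big(-\frac{n\|\theta-\theta^*\|_\Sigma^2}{8\kappa}\Big).$$

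**Lemma 5.3** (Shrunken Ball). *The set $\widehat\Theta=(1-\frac1n)\widehat\theta+\frac1n\Theta$ is contained in $\Theta$ and has $\mu(\widehat\Theta)=n^{-d}$. Every $\theta\in\widehat\Theta$ satisfies $\|\theta-\widehat\theta\|_\Sigma\le2M/n$ and $L(\theta)\ge e^{-2M}$.*

*Proof of Theorem 5.1.* Fix $t>0$ and let
$$F=\{\theta\in\Theta:\|\theta-\theta^*\|_\Sigma\ge t\},\qquad W=\int_F\sqrt{L(\theta)}\,d\mu(\theta).$$
The set $F$ is not random, so Tonelli's theorem and Lemma 5.2 give $\mathbb EW\le e^{-nt^2/(8\kappa)}$. If $\|\widehat\theta-\theta^*\|_\Sigma\ge t+2M/n$, then Lemma 5.3 gives $\widehat\Theta\subseteq F$, and hence $W\ge n^{-d}e^{-M}$. By Markov's inequality,
$$\Pr\Big(\|\widehat\theta-\theta^*\|_\Sigma\ge t+\frac{2M}{n}\Big)\le n^d\exp\Big(M-\frac{nt^2}{8\kappa}\Big).\tag{5}$$
Take $t=3\kappa\epsilon$, so that $nt^2/(8\kappa)\ge\kappa d\log n$. By (3), the right side of (5) is at most $1/n$, and $t+2M/n\le\frac72\kappa\epsilon$. Now apply (4). □

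#### 5.2.2 Revenue Bound

The parameter bound gives a guarantee for all future customers at once.

**Theorem 5.4** (Revenue Convergence Rate). *Under the assumptions of Theorem 5.1, with probability at least $1-1/n$, every feature vector $z$ satisfies*
$$f_z(p^*,\theta^*)-f_z(\widehat p,\theta^*)\le p_{\max}\,\frac{7Bb\kappa}{2\rho}\sqrt{\frac{d^2\log n}{n}}.$$

As in the original statement, the constant $7Bb\kappa/2$ depends only on $R$, $B$ and $\psi$. The deduction from Theorem 5.1 is the Lipschitz argument of Chen et al. [2022], given in Appendix B.

### 5.3 Theoretical Results for Personalized Assortment Optimization

Let $\mathcal I_j=\{i:j\in S_i\}$ be the set of records in which product $j$ was offered.

**Assumption 4.** *The assortments $S_i$ are fixed, and $|\mathcal I_j|\ge\nu n>0$ for all $j$.*

**Assumption 5.** *Given $z_1,\dots,z_n$, the outcomes are independent and follow (2) with parameter $\theta^*$. Every feature vector satisfies $\|z\|_\infty\le B$.*

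**Assumption 6** (Deterministic Design). *The $z_i$ are fixed, and $\lambda_{\min}\big(|\mathcal I_j|^{-1}\sum_{i\in\mathcal I_j}z_iz_i^T\big)\ge\rho/2>0$ for all $j$.*

**Assumption 7** (Random Design). *The $z_i$ satisfy Assumption 3.*

Again $b=B$ for deterministic design and $b=\psi$ for random design. Put $\bar\kappa=e^M(1+e^M)^2$, which is at least $\kappa$.

**Theorem 5.5.** *Suppose Assumptions 4 and 5 hold, along with Assumption 6 or 7. Then with probability at least $1-1/n$,*
$$\|\widehat\theta-\theta^*\|_2\le7\,\frac b\rho\,\bar\kappa\,J^{3/2}\sqrt{\frac{d\log n}{n\nu}}.$$

**Theorem 5.6.** *On the same event, every feature vector $z$ satisfies*
$$f_z(S^*,\theta^*)-f_z(\widehat S,\theta^*)\le r_{\max}\,\frac{14Bb\bar\kappa}{\rho}\,J^{3/2}\sqrt{\frac{d^2\log n}{n\nu}}.$$

The proofs are in Appendix C. The original bounds have $J^2$ for each block $\widehat\theta_j-\theta_j^*$ and $J^4$ for revenue, with $r_1$ playing the role of $r_{\max}$.

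**Remark 5.7.** The preprint states Assumption 6 only for the Gram matrix of all records. Its proof, however, uses the condition for each product and treats the assortments as fixed, as we do. The pooled condition is not enough. Let $J=d=2$, and give half the records $z=(1,1)$, $S=\{1\}$ and the other half $z=(1,-1)$, $S=\{2\}$. The pooled Gram matrix is the identity. But the two parameters $\theta_1=\pm(R/2,-R/2)$, $\theta_2=0$ generate the same distribution of data, so no estimator is consistent for both.

## 6 Extensions of Theory: Misspecified Model Setting

We return to pricing and allow purchases to follow any conditional law. As in Chen et al. [2022], $\theta^*$ now denotes a minimizer of $\mathbb E\ell_n$ over $\mathbb R^d$. It is still assumed to lie in $\Theta$, and $f_z$ is still the logit revenue in (1).

**Theorem 6.1.** *Suppose the pairs $(x_i,y_i)$ are independent, every feature vector satisfies $\|x\|_\infty\le B$, and Assumption 3 holds. Then the conclusions of Theorems 5.1 and 5.4 hold with their right sides doubled.*

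Lemma 5.3 does not involve the law of the outcomes, so only Lemma 5.2 needs a substitute. Appendix D supplies one.

## 7 Extensions and Future Work

Inequality (5) gives a bound at every confidence level. Its proof also applies when $\Theta$ is replaced by any compact convex subset of positive volume that contains $\theta^*$. This permits, for example, monotonicity constraints on the price effects.

We have not reproved the high-dimensional extension of Chen et al. [2022] (their Theorem 6.2), which concerns a penalized estimator under sparsity. The volume $n^{-d}$ charges for every coordinate. It would be interesting to know whether another choice of $\mu$ gives an equally short proof in that case.

## References

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

W. D. Brinda and J. M. Klusowski. Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. arXiv:1712.10087, 2017.

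H. Chardon, M. Lerasle, and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

X. Chen, Z. Owen, C. Pixton, and D. Simchi-Levi. A statistical learning approach to personalization in revenue management. Preprint. Revised version in *Management Science*, 68(3):1923–1937, 2022.

J. Dong, W. Mo, Z. Qi, C. Shi, E. X. Fang, and V. Tarokh. PASTA: Pessimistic assortment optimization. In *ICML*, 2023. arXiv:2302.03821.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

J. Lee, S.-Y. Yun, and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. In *NeurIPS*, 2024. arXiv:2407.13977.

N. A. Mehta. Fast rates with high probability in exp-concave statistical learning. In *AISTATS*, 2017. arXiv:1605.01288.

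N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. arXiv:2302.10726, 2023.

T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16:1793–1861, 2015.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, pages 210–268. Cambridge University Press, 2012.

S. Walker and N. L. Hjort. On Bayesian consistency. *Journal of the Royal Statistical Society, Series B*, 63(4):811–821, 2001.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23(2):339–362, 1995.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5):2180–2210, 2006.

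## A Proofs of Lemmas 5.2 and 5.3

*Proof of Lemma 5.2.* Put $u=\langle x_i,\theta\rangle$ and $v=\langle x_i,\theta^*\rangle$. Both lie in $[-M,M]$. Given $x_i$, the $i$th factor of $\sqrt{L(\theta)}$ has mean
$$A=\sqrt{\sigma(u)\sigma(v)}+\sqrt{\sigma(-u)\sigma(-v)}.$$
Let $s=\sqrt{\sigma(u)\sigma(-v)}$ and $s'=\sqrt{\sigma(-u)\sigma(v)}$. Expanding gives $A^2+(s-s')^2=1$. Also $s/s'=e^{(u-v)/2}$, and $ss'\ge1/\kappa$ because $\sigma(w)\sigma(-w)=1/(2+2\cosh w)$. Therefore
$$(s-s')^2=4ss'\sinh^2\frac{u-v}{4}\ge\frac{(u-v)^2}{4\kappa},\tag{6}$$
and $A\le(1+A^2)/2\le1-(u-v)^2/(8\kappa)$. By independence,
$$\mathbb E\sqrt{L(\theta)}\le\prod_{i=1}^n\Big(1-\frac{\mathbb E\langle x_i,\theta-\theta^*\rangle^2}{8\kappa}\Big)\le\exp\Big(-\frac{n\|\theta-\theta^*\|_\Sigma^2}{8\kappa}\Big).\qquad\square$$

*Proof of Lemma 5.3.* Convexity gives the inclusion, and scaling gives the volume. If $\theta\in\widehat\Theta$, then $\|\theta-\widehat\theta\|_1\le2R/n$, so $|\langle x,\theta-\widehat\theta\rangle|\le2M/n$ for every feature vector $x$. This gives $\|\theta-\widehat\theta\|_\Sigma\le2M/n$. Since $\log\sigma$ is 1-Lipschitz, it also gives $\log L(\theta)\ge\log L(\widehat\theta)-2M\ge-2M$. □

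## B Proof of Theorem 5.4

In either model, $f_z(\widehat a,\widehat\theta)\ge f_z(a^*,\widehat\theta)$, and so
$$f_z(a^*,\theta^*)-f_z(\widehat a,\theta^*)\le2\max_{a\in\mathcal A}\big|f_z(a,\widehat\theta)-f_z(a,\theta^*)\big|.\tag{7}$$
For pricing, $0\le\sigma'\le1/4$ and $\|x\|_2\le B\sqrt d$. The right side of (7) is therefore at most $\frac12p_{\max}B\sqrt d\,\|\widehat\theta-\theta^*\|_2$. Apply Theorem 5.1. □

## C Proofs of Theorems 5.5 and 5.6

*Proof of Theorem 5.5.* For $w\in\mathbb R^{dJ}$, define
$$\|w\|_\Sigma^2=\frac1n\sum_{i=1}^n\sum_{j\in S_i}\mathbb E\langle z_i,w_j\rangle^2.$$
The assumptions give $\|w\|_\Sigma^2\ge\frac{\nu\rho}{2}\|w\|_2^2$, and $\rho\le2b^2$ as before. Hence $\|w\|_2\le\frac{2b}{\rho\sqrt\nu}\|w\|_\Sigma$.

To adapt Lemma 5.2, let $q$ and $q^*$ be the choice probabilities in record $i$ under $\theta$ and $\theta^*$. Given $z_i$, the $i$th factor of $\sqrt{L(\theta)}$ has mean $A=\sum_y\sqrt{q_yq_y^*}$. Lagrange's identity, with indices in $S_i\cup\{0\}$, gives
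$$1-A^2=\sum_{l<j}\Big(\sqrt{q_jq_l^*}-\sqrt{q_lq_j^*}\Big)^2\ge\sum_{j\in S_i}\Big(\sqrt{q_jq_0^*}-\sqrt{q_0q_j^*}\Big)^2.$$
Both $q_0q_j$ and $q_0^*q_j^*$ are at least $e^{-M}/(1+Je^M)^2\ge1/(J^2\bar\kappa)$. Apply the computation in (6) with $s=\sqrt{q_jq_0^*}$ and $s'=\sqrt{q_0q_j^*}$. It shows that the $j$th term is at least $\langle z_i,\theta_j-\theta_j^*\rangle^2/(4J^2\bar\kappa)$. So Lemma 5.2 holds with $J^2\bar\kappa$ in place of $\kappa$.

Lemma 5.3 holds with volume $n^{-dJ}$. Indeed, for $\theta\in\widehat\Theta$ we have $\sum_j|\langle z,\theta_j-\widehat\theta_j\rangle|\le2M/n$, and $\partial\log q_y/\partial u_j=\mathbb I(y=j)-q_j$ lies in $[-1,1]$.

Thus (5) holds with right side $n^{dJ}\exp\big(M-nt^2/(8J^2\bar\kappa)\big)$. Take $t=3J^{3/2}\bar\kappa\epsilon$. By the second inequality of (3), with $dJ$ in place of $d$, this right side is at most $1/n$. By the third, $t+2M/n\le\frac72J^{3/2}\bar\kappa\epsilon$. The comparison of norms above completes the proof. □

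*Proof of Theorem 5.6.* For $j\in S$ we have $\partial f_z/\partial u_j=q_j(r_j-f_z)$. The absolute values of these derivatives sum to at most $r_{\max}$. Hence
$$|f_z(S,\widehat\theta)-f_z(S,\theta^*)|\le r_{\max}\max_j|\langle z,\widehat\theta_j-\theta_j^*\rangle|\le r_{\max}B\sqrt d\,\|\widehat\theta-\theta^*\|_2.$$
Apply (7) and Theorem 5.5. □

## D Proof of Theorem 6.1

Let $\eta=1/(2\kappa)$ and $g=\sigma^\eta$. By (3), $2\eta M\le1/4$. For $v,w\in[-M,M]$ we therefore have $g(w)\ge e^{-2\eta M}g(v)\ge g(v)/2$, and
$$g''(w)=\eta g(w)\big[\eta\,\sigma(-w)^2-\sigma(w)\sigma(-w)\big]\le-\eta^2g(w)\le-\frac{\eta^2}{2}g(v).$$
For $u,v\in[-M,M]$, Taylor's theorem then gives
$$\frac{g(u)}{g(v)}\le1+\eta\,(\log\sigma)'(v)\,(u-v)-\frac{\eta^2}{4}(u-v)^2.$$
Substitute $u=(2y_i-1)\langle x_i,\theta\rangle$ and $v=(2y_i-1)\langle x_i,\theta^*\rangle$. Take expectations, use $1+a\le e^a$, and multiply over $i$. The linear terms sum to $-\eta n\langle\nabla\mathbb E\ell_n(\theta^*),\theta-\theta^*\rangle=0$, where the bounded features justify differentiating under the expectation. Hence, for every $\theta\in\Theta$,
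$$\mathbb E\,L(\theta)^\eta\le\exp\Big(-\frac{n\|\theta-\theta^*\|_\Sigma^2}{16\kappa^2}\Big).$$

Now let $W=\int_FL^\eta\,d\mu$, with $F$ as in the proof of Theorem 5.1. By Lemma 5.3, $L^\eta\ge e^{-1/4}$ on $\widehat\Theta$. So (5) holds with right side $n^d\exp\big(\frac14-nt^2/(16\kappa^2)\big)$. For $t=\frac{13}{2}\kappa\epsilon$,
$$\frac{nt^2}{16\kappa^2}\ge\frac52\,d\log n\ge(d+1)\log n+\frac14.$$
Thus $\|\widehat\theta-\theta^*\|_\Sigma\le7\kappa\epsilon$ with probability at least $1-1/n$. Inequality (4) gives the parameter bound, and the argument of Appendix B gives the revenue bound. □
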